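# Sharp bounds for the true backward error of the equality constrained indefinite least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normwise backward error $\mu$ of the equality constrained indefinite least squares problem is defined through the normal equations, so the computed solution may be a saddle point of the perturbed problem. This note compares $\mu$ with the true backward error $\mu_*$, for which the computed solution must be the unique minimizer. We assume that the original problem is well posed and that the number of positive squares exceeds the dimension of the feasible set. For data of unit norm we prove $\mu_*\le 19\,\omega\kappa\mu+6\,\omega^{1/3}(\kappa\mu)^{2/3}$, where $\omega$ measures the size of the computed solution and $\kappa$ the conditioning of the constraints. Up to an absolute constant, this is the worst case in $\omega$ and $\kappa\mu$ whenever the bound is below one, there is a negative square, and the feasible set has dimension at least two. We also bound $\mu_*/\mu$ in terms of an angle, with the best possible constant.

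## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $B\in\mathbb R^{s\times n}$ and $d\in\mathbb R^s$, with $s<n$. The equality constrained indefinite least squares (ILSE) problem of Bojanczyk, Higham and Patel [2] is

$$
\text{ILSE}:\qquad \min_x\,(b-Ax)^\top\Sigma\,(b-Ax)\quad\text{subject to}\quad Bx=d, \tag{1.1}
$$

with the signature matrix

$$
\Sigma=\Sigma_{pq}=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},\qquad p+q=m. \tag{1.2}
$$

We allow $s=0$, which gives the indefinite least squares (ILS) problem [1, 4]. The problem is well posed under the conditions

$$
\operatorname{rank}(B)=s,\qquad x^\top A^\top\Sigma Ax>0\quad\text{for all }0\ne x\in\mathcal N(B), \tag{1.3}
$$

where $\mathcal N(B)$ is the null space of $B$. We always assume (1.3) for the unperturbed data. It forces $p\ge n-s$, and it implies that the unique solution is characterized by the normal equations

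$$
A^\top\Sigma(b-Ax)=B^\top\xi,\qquad Bx=d,\qquad\text{for some }\xi\in\mathbb R^s. \tag{1.4}
$$

Backward errors are used to test algorithms and to stop iterations. For linear least squares, see Waldén, Karlson and Sun [13] and the recent paper of Hallman [10]. Equality constraints are treated in [7] and linearization estimates in [11]. Diao and Zhou introduced the normwise backward error for ILS [8] and for ILSE [9]. Given positive weights $\theta_1,\theta_2,\theta_3$, the *size* of a perturbation $(E,f,F,g)$ of $(A,b,B,d)$ is

$$
\left\|\begin{bmatrix}E&\theta_1f\\ \theta_2F&\theta_3g\end{bmatrix}\right\|_F .
$$

Their backward error $\mu$ of a computed solution $y$ is the infimum of the sizes for which $y$ satisfies (1.4) with the perturbed data. Their linearized estimate $\rho$ is the same infimum after the term $E^\top\Sigma(f-Ey)$ has been dropped from the equations. Write $\|\cdot\|$ for the 2-norm and put

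$$
\nu=\|[A,\ \theta_1b]\|_F,\qquad \omega=\sqrt{1+\theta_1^2\|y\|^2},\qquad \kappa=\sqrt{1+\theta_2^{-2}\|AB^\dagger\|^2},
$$

with $\kappa=1$ if $s=0$. The results of [9, Section 2] give $2\rho/(1+\sqrt2)\le\mu\le2\rho$ provided that

$$
r_y=b-Ay\neq0\quad\text{and}\quad 4\rho\,\omega\,\theta_1^{-1}\max\{\theta_3,\ \omega/\|r_y\|\}<1. \tag{1.5}
$$

The definition of $\mu$ does not impose (1.3) on the perturbed data. The perturbed objective may therefore be unbounded below, with $y$ as a saddle point. We define the *true backward error* $\mu_*$ as the infimum of the sizes for which the perturbed data satisfy (1.3) and have the solution $y$. Clearly $\mu\le\mu_*$. We ask:

> If $y$ is a stationary point of a nearby problem, how near is a problem that $y$ actually solves?

The closest earlier work is that of Chang, Golub and Paige [5] on data least squares, continued in [6] for scaled total least squares. They relax the definition of the backward error in a similar way and show that nothing is lost when $y$ is sufficiently accurate. Preservation of definiteness for linear systems is studied in [3]. For ILSE it is immediate that $\mu_*=\mu$ when $\mu$ is below the distance to data violating (1.3). This says nothing about numerically singular problems. The tests in [9], for instance, include perturbations of order $10^{-6}$ with $\sigma_{\min}(B)=10^{-8}$. We know of no earlier upper bound for $\mu_*$ in terms of $\mu$ beyond that distance.

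For $p>n-s$ and every $y$, we prove

$$
\mu_*\le\frac{\mu}{\sin\psi}\qquad\text{and}\qquad \mu_*\le19\,\omega\kappa\mu+6\,(\omega\nu)^{1/3}(\kappa\mu)^{2/3},
$$

where the angle $\psi$ is defined in (2.2). The constant in the first bound is optimal. The second bound, capped at $\nu$, is optimal in $\omega$ and $\kappa\mu/\nu\le1$ up to an absolute factor, whenever $q\ge1$ and $n-s\ge2$. The ratio $\mu_*/\rho$ is unbounded even under (1.5) and with $\nu,\omega,\kappa\le2$. In the remaining case $p=n-s$, both bounds fail.

Section 2 proves the two upper bounds. Section 3 gives explicit examples that establish their sharpness, and Section 4 contains concluding remarks.

## 2. Main results

Put $k=n-s$ and assume $p>k$ throughout this section. We write $\langle u,v\rangle=u^\top\Sigma v$. The first $p$ and last $q$ rows of a matrix $X$ are denoted by $X_+$ and $X_-$, and perturbed data carry a tilde.

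In the proofs we take $\theta_1=\theta_2=1$. This is achieved by replacing $(b,y,B,d,\theta_3)$ with $(\theta_1b,\ \theta_1y,\ \theta_2B,\ \theta_1\theta_2d,\ \theta_3/(\theta_1\theta_2))$.

First, we reduce the question to an unconstrained one. Fix $w\in\mathbb R^k$ with $1+\|w\|^2\le\omega^2$. A pair $(C,c)\in\mathbb R^{m\times k}\times\mathbb R^m$ has *residual* $r=c-Cw$, *gradient* $C^\top\Sigma r$ and *Hessian* $H=C^\top\Sigma C$. We call the pair *stationary* if its gradient vanishes, and *minimizing* if also $H\succeq0$.

The *cost* of a change of $[C,c]$ is its Frobenius norm, and $D(C,c)$ is the distance in that norm to the set of minimizing pairs. Since $(0,c)$ is minimizing, $D(C,c)\le\|C\|_F$.

The first lemma shows that extra positive squares can be absorbed into the existing rows. Its estimate is a special case of the Powers–Størmer inequality [12].

**Lemma 2.1.** *Let $T=[R,u]$, where $R$ has $k$ columns and $u$ is a vector. At cost at most $\|T\|_F$, any pair $(C,c)$ can be changed to a pair $(C',c')$ with*

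$$
C'^\top\Sigma C'=C^\top\Sigma C+R^\top R,\qquad C'^\top\Sigma c'=C^\top\Sigma c+R^\top u .
$$

*In particular, the gradient changes by $R^\top(u-Rw)$.*

*Proof.* As $p\ge k+1$, there is a polar decomposition $[C_+,c_+]=UP$ with $U^\top U=I_{k+1}$ and $P\succeq0$. Replace this block by $US$, where $S=(P^2+T^\top T)^{1/2}$. This gives the two identities. The matrix square root is monotone, so $S\succeq P$, and

$$
\|S-P\|_F^2=\operatorname{tr}(S^2-P^2)-2\operatorname{tr}\big(P(S-P)\big)\le\|T\|_F^2. \qquad\square
$$

Consider a perturbation for which $y$ satisfies (1.4) and $\operatorname{rank}(\tilde B)=s$. Let the columns of $Z$ be an orthonormal basis of $\mathcal N(\tilde B)$. Put $y_1=(I-ZZ^\top)y$, $\omega_1=\sqrt{1+\|y_1\|^2}$ and

$$
C=\tilde AZ,\qquad c=(\tilde b-\tilde Ay_1)/\omega_1,\qquad w=Z^\top y/\omega_1. \tag{2.1}
$$

**Lemma 2.2.** *If such a perturbation has size $\lambda$, then the pair (2.1) is stationary and $\mu_*\le\lambda+D(C,c)$. There are such perturbations with $\lambda$ arbitrarily close to $\mu$ and $\|[C,c]\|_F\le\nu$.*

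*Proof.* We have $c-Cw=(\tilde b-\tilde Ay)/\omega_1$, so stationarity of the pair is equivalent to the first equation in (1.4). Moreover,

$$
[C,c]=[\tilde A,\tilde b]\,W,\qquad W=\begin{bmatrix}Z&-y_1/\omega_1\\0&1/\omega_1\end{bmatrix},\qquad W^\top W=I.
$$

Any change $\Delta$ of $[C,c]$ is therefore realized by the change $\Delta W^\top$ of $[\tilde A,\tilde b]$, which has the same norm. Move to a nearest minimizing pair and apply Lemma 2.1 with $T=\eta[I,w]$, $\eta>0$. The pair stays stationary and its Hessian becomes positive definite. Letting $\eta\to0$ gives the bound.

For the last claim, take any perturbation for which $y$ satisfies (1.4). Replace $[\tilde A,\tilde b]$ by the orthogonal projection of $[A,b]$ onto the scalar multiples of $[\tilde A,\tilde b]$. This preserves (1.4), does not increase the size, and gives $\|[\tilde A,\tilde b]\|_F\le\nu$.

If $\tilde B$ is rank deficient, add $\eta UV^\top$ to $\tilde B$ and $\eta UV^\top y$ to $\tilde d$. Here the columns of $U$ are an orthonormal basis of $\mathcal N(\tilde B^\top)$, and $V$ has orthonormal columns in $\mathcal N(\tilde B)$. For arbitrarily small $\eta>0$, the row space is enlarged to dimension $s$, and (1.4) is preserved. $\square$

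The last step only shrinks $\mathcal N(\tilde B)$. Hence, for $p>k$, the value of $\mu_*$ is unchanged if we merely require $y$ to be one of the minimizers of the perturbed problem.

Our first bound involves the angle $\psi\in(0,\pi/2]$ given by

$$
\sin\psi=\min_{x\ne0,\ \langle u,u\rangle\le0}\frac{\left\|Mx-\begin{bmatrix}u\\0\end{bmatrix}\right\|}{\|Mx\|},\qquad M=\begin{bmatrix}A\\ \theta_2B\end{bmatrix}. \tag{2.2}
$$

By (1.3), $M$ has full column rank and the minimum is positive. The angle depends only on the range of $M$, and not on its singular values.

For $s=0$ and $q\ge1$ the angle is easy to compute. A unit vector $v$ with $\|v_-\|=\sin\phi$, $0\le\phi<\pi/4$, has $\langle v,v\rangle=\cos2\phi$ and lies at distance $\sin(\pi/4-\phi)$ from the cone $\langle u,u\rangle\le0$. Thus $\sin2\psi=\lambda_{\min}(U^\top\Sigma U)$, where $U$ is the orthonormal factor in a thin QR factorization of $A$. This matrix is formed by the QR–Cholesky method [4].

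**Theorem 2.3.** *If (1.3) holds and $p>n-s$, then $\mu_*\le\mu/\sin\psi$ for every $y$. If also $\mu<\sigma_{\min}(M)\sin\psi$, then $\mu_*=\mu$.*

*Proof.* Take a perturbation of size $\lambda$ as in Lemma 2.2. Let the columns of $X$ be orthonormal eigenvectors for all the negative eigenvalues of $H=C^\top\Sigma C$, and put $V=ZX$. Replace $\tilde A$ by $\tilde A(I-VV^\top)$.

The new Hessian $(I-XX^\top)H(I-XX^\top)$ is positive semidefinite. The new gradient vanishes, because

$$
(I-XX^\top)C^\top\Sigma\big(\tilde b-\tilde Ay+CXV^\top y\big)=(I-XX^\top)HXV^\top y=0 .
$$

The new perturbation of $A$ is $E(I-VV^\top)-AVV^\top$. By Lemma 2.2,

$$
\mu_*^2\le\lambda^2+\|AV\|_F^2-\|EV\|_F^2 .
$$

Each column $v$ of $V$ satisfies $\langle\tilde Av,\tilde Av\rangle<0$ and $Bv=-Fv$. Taking $u=\tilde Av$ in (2.2) gives

$$
\sin^2\psi\,\|Mv\|^2\le\|Ev\|^2+\|Fv\|^2. \tag{2.3}
$$

Consequently,

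$$
\|Av\|^2-\|Ev\|^2=\|Mv\|^2-\|Ev\|^2-\|Fv\|^2\le(\sin^{-2}\psi-1)\big(\|Ev\|^2+\|Fv\|^2\big).
$$

Summing over the columns yields $\mu_*\le\lambda/\sin\psi$. If $\lambda<\sigma_{\min}(M)\sin\psi$, then (2.3) is impossible, so $V$ is empty and $\mu_*\le\lambda$. Now let $\lambda\to\mu$. $\square$

Theorem 2.3 degenerates as $\psi\to0$. To obtain a bound free of $\psi$ we need two more lemmas. The first turns a loss of definiteness that is linear in the perturbation into a quadratic one.

**Lemma 2.4.** *Let $(C,c)$ have residual $r$, and suppose that $(C-G)^\top\Sigma(C-G)\succeq0$. For $0<\delta<1$, there is a change of cost at most $\delta(\|[C,c]\|_F+\|r\|)$ that multiplies the gradient by $1-\delta$ and produces a Hessian $H'$ with*

$$
H'+\delta^{-1}G^\top G\succeq0 .
$$

*Proof.* Define

$$
C'=\begin{bmatrix}C_+\\(1-\delta)C_-\end{bmatrix},\qquad r'=\begin{bmatrix}(1-\delta)r_+\\ r_-\end{bmatrix},\qquad c'=r'+C'w .
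$$

Then $C'^\top\Sigma r'=(1-\delta)C^\top\Sigma r$. The cost bound follows from

$$
[C'-C,\ c'-c]=-\delta\begin{bmatrix}0&0\\C_-&c_-\end{bmatrix}-\delta\,[0,\ \Sigma r].
$$

The hypothesis gives $\|C_-x\|\le\|C_+x\|+\sqrt2\,\|Gx\|$ for all $x$. By the Cauchy–Schwarz inequality,

$$
\|C_-x\|^2\le(1+2\delta)\big(\|C_+x\|^2+\delta^{-1}\|Gx\|^2\big).
$$

Since $(1-\delta)^2(1+2\delta)\le1$, the claim on $H'$ follows. $\square$

A quadratic loss $R^\top R$ can be removed at cost $\omega\|R\|_F$ by Lemma 2.1 with $u=Rw$. The next lemma lowers $\omega$ to a multiple of $\sqrt\omega$. It constructs two repairs, one of which must be cheap.

**Lemma 2.5.** *If $(C,c)$ is stationary and $H+R^\top R\succeq0$, then $D(C,c)\le4\sqrt\omega\,\|R\|_F$.*

*Proof.* By appending the rows $\eta I$ to $R$ and letting $\eta\to0$, we may assume $H+R^\top R\succ0$. If $w=0$, use Lemma 2.1 with $T=[R,0]$. Otherwise, an orthogonal change of variables gives $w=\ell e_1$ with $0<\ell\le\omega$.

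Put $R_1=R(I-e_1e_1^\top)$ and $\gamma_0=\sqrt2\,\|Re_1\|$, so that

$$
R^\top R\preceq2R_1^\top R_1+\gamma_0^2e_1e_1^\top .
$$

Apply Lemma 2.1 with $T=[\sqrt2R_1,0]$. Since $R_1w=0$, at cost at most $\sqrt2\|R_1\|_F$ we obtain a stationary pair, again called $(C,c)$, with $H+\gamma_0^2e_1e_1^\top\succ0$.

Write $C=[a,C_1]$. Then $C_1^\top\Sigma C_1\succ0$. Define

$$
Q=C_1(C_1^\top\Sigma C_1)^{-1}C_1^\top\Sigma,\qquad v=(I-Q)a,
$$

with $Q=0$ if $k=1$. The matrix $Q$ is the $\Sigma$-orthogonal projector onto the range of $C_1$, and $Q\Sigma=\Sigma Q^\top$. Stationarity means that $Qr=0$ and $\langle v,r\rangle=0$, where $r=c-\ell a$.

The Schur complement of $C_1^\top\Sigma C_1$ in $H$ is $\langle v,v\rangle>-\gamma_0^2$. If it is nonnegative, the pair is minimizing. So assume $\langle v,v\rangle=-\gamma^2$ with $0<\gamma<\gamma_0$.

Let $h$ minimize $\|h\|^2+\|v-Qh/\ell\|^2$, and put

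$$
z=v-Qh/\ell,\qquad \alpha=\sqrt{\|h\|^2+\|z\|^2}>0 .
$$

The normal equation of this minimization is $h=Q^\top z/\ell$. Hence

$$
v^\top z=\alpha^2,\qquad Q\Sigma z=\ell\,\Sigma h. \tag{2.4}
$$

*First repair.* Replace $(a,c)$ by $(a-z,\ c+h)$, at cost $\alpha$. The new first column $Q(a+h/\ell)$ lies in the range of $C_1$. The new residual $r+\ell v+(I-Q)h$ is annihilated by $Q$. So the new pair is minimizing.

*Second repair.* Put $\tau=\gamma^2\ell/\alpha^2$ and replace $(a,c)$ by $(a+\tau\Sigma h,\ c+\tau\Sigma z)$, at cost $\tau\alpha$. By (2.4), $\Sigma h$ lies in the range of $C_1$, so $v$ is unchanged. The new residual is $r'=r+\tau(I-Q)\Sigma z$. It satisfies

$$
Qr'=0,\qquad \langle v,r'\rangle=\tau v^\top z=\gamma^2\ell .
$$

The new gradient is thus $\gamma^2\ell e_1$. Lemma 2.1 with $T=[\gamma e_1^\top,0]$ now makes both the gradient and the Schur complement zero. We reach a minimizing pair at cost at most $\gamma^2\ell/\alpha+\gamma$.

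Since $\min\{\alpha,\gamma^2\ell/\alpha\}\le\gamma\sqrt\ell$, the cheaper repair costs at most $\gamma(1+\sqrt\ell)\le2\sqrt\omega\,\gamma_0$. The total cost is at most

$$
\sqrt2\,\|R_1\|_F+2\sqrt{2\omega}\,\|Re_1\|\le\sqrt{2+8\omega}\,\|R\|_F\le4\sqrt\omega\,\|R\|_F. \qquad\square
$$

We can now prove the main bound. It requires no smallness of $\mu$ and no lower bound on the Hessian of (1.1).

**Theorem 2.6.** *If (1.3) holds and $p>n-s$, then for every $y$ we have $\mu_*\le\mu+\nu$ and*

$$
\mu_*\le19\,\omega\kappa\mu+6\,(\omega\nu)^{1/3}(\kappa\mu)^{2/3}. \tag{2.5}
$$

*Proof.* Take a perturbation of size $\lambda$ as in Lemma 2.2, with $\|[C,c]\|_F\le\nu$. The first bound follows from $D(C,c)\le\nu$.

Put $G=(E-AB^\dagger F)Z$, so that $\|G\|_F\le\kappa\lambda$. Since $FZ=-BZ$, we have

$$
C-G=A(I-B^\dagger B)Z .
$$

By (1.3), $(C-G)^\top\Sigma(C-G)\succeq0$.

Divide $C$, $c$ and $G$ by $\nu$, which divides $D$ by $\nu$. Then $\|[C,c]\|_F\le1$ and $\|G\|_F\le\epsilon:=\kappa\lambda/\nu$. We may assume $\epsilon>0$. Set

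$$
t=\omega\epsilon,\qquad \zeta=\omega^{1/3}\epsilon^{2/3},\qquad\text{so that}\quad \epsilon\sqrt{\omega/\zeta}=\zeta .
$$

We claim that

$$
D(C,c)\le18t+6\zeta. \tag{2.6}
$$

As $D(C,c)\le1$, we may assume $8t+\zeta\le1/2$. Let $r$ be the residual and $\beta=\|r\|\le\omega$.

*Case 1: $\beta\le1$.* Lemma 2.4 with $\delta=\zeta$ costs at most $2\zeta$ and keeps the pair stationary. Lemma 2.5 with $R=G/\sqrt\zeta$ then costs at most $4\zeta$. This gives (2.6).

*Case 2: $\beta>1$.* We first introduce a gradient that a later application of Lemma 2.1 will cancel exactly. It is found by Brouwer's theorem, which is also the existence tool in [8, 9]. Put $\delta=(8t+\zeta)/\beta\le1/2$, and for $h\in\mathbb R^k$ define

$$
G_h=G+\beta^{-1}\Sigma r\,h^\top,\qquad \Gamma(h)=\frac{G_h^\top G_h\,w}{\delta(1-\delta)\beta}.
$$

If $\|h\|\le\epsilon$, then $\|G_h\|_F\le2\epsilon$. Since $\delta(1-\delta)\beta\ge4t$, it follows that $\|\Gamma(h)\|\le4\epsilon^2\omega/(4t)=\epsilon$. So $\Gamma$ has a fixed point $h$ with $\|h\|\le\epsilon$. We make three changes.

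1. Add $\beta^{-1}\Sigma r\,[h^\top,\ h^\top w]$ to $[C,c]$, at cost at most $t$. The residual remains $r$ and the gradient becomes $\beta h$. The new matrix $C-G_h$ equals the old $C-G$.

2. Apply Lemma 2.4 with $G_h$ and $\delta$. The cost is at most
$$
\delta(1+t+\beta)\le2\delta\beta+\delta t\le16t+2\zeta+t/2 .
$$
With $R=G_h/\sqrt\delta$, the gradient becomes $(1-\delta)\beta h=R^\top Rw$, and the Hessian satisfies $H+R^\top R\succeq0$.

3. Apply Lemma 2.1 with $T=[R,0]$. The resulting pair is minimizing. Since $\delta\ge\zeta/\omega$, the cost is at most $2\epsilon/\sqrt\delta\le2\zeta$.

The total cost is at most $18t+4\zeta$, which proves (2.6).

Lemma 2.2 now gives $\mu_*\le\lambda+\nu(18t+6\zeta)$. Since $\lambda\le\omega\kappa\lambda=\nu t$, letting $\lambda\to\mu$ yields (2.5). $\square$

Together with the bounds of [9] quoted in Section 1, Theorems 2.3 and 2.6 show what the linearized estimate certifies.

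**Corollary 2.7.** *If (1.3) and (1.5) hold and $p>n-s$, then*

$$
\frac{2\rho}{1+\sqrt2}\le\mu_*\le\min\left\{\frac{2\rho}{\sin\psi},\ \ 38\,\omega\kappa\rho+10\,(\omega\nu)^{1/3}(\kappa\rho)^{2/3}\right\}.
$$

## 3. Examples

This section shows that the bounds of Section 2 are sharp. We take $q\ge1$ and $\theta_1=\theta_2=\theta_3=1$. Except in the last example, $p>k$.

In Examples 3.1–3.3, vectors of $\mathbb R^m$ are written as $v=(v_1,v_2,v_\perp)$ in the orthonormal basis

$$
(e_1+e_m)/\sqrt2,\quad (e_1-e_m)/\sqrt2,\quad e_2,\ \dots,\ e_{m-1},
$$

and trailing zeros are omitted. In these coordinates,

$$
\langle u,v\rangle=u_1v_2+u_2v_1+u_\perp^\top\Sigma_{p-1,q-1}v_\perp .
$$

If $\langle v,v\rangle\ge0$, $\langle v,z\rangle=0$ and $v_1z_1\ne0$, then

$$
\frac{\langle z,z\rangle}{z_1^2}\le\left(\frac{\|v_\perp\|}{|v_1|}+\frac{\|z_\perp\|}{|z_1|}\right)^2. \tag{3.1}
$$

Indeed, $u=v/v_1-z/z_1$ has $u_1=0$, so $\langle z,z\rangle/z_1^2\le\langle u,u\rangle\le\|u_\perp\|^2$.

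**Example 3.1 (the exponent $2/3$ and the factor $\kappa$).** Let $s\ge1$, $0<\sigma\le1/4$ and $K\ge1$. Take

$$
b=(1,\sigma^2),\qquad a_1=\sigma b,\qquad a_2=(0,1),\qquad A=[a_1,a_2,A_0,0].
$$

Here $A_0$ has $k-1$ independent columns in $\operatorname{span}(e_3,\dots,e_p)$, with $\|A_0\|_F\le1$, and the zero block has $s-1$ columns. Let $Bx=(x_2/K,\ x'')$, where $x''$ consists of the last $s-1$ entries of $x$. Take $d=0$ and $y=0$. Then (1.3) holds, $\omega=1$, $1\le\nu\le2$ and $\kappa=\sqrt{1+K^2}$.

We have $A^\top\Sigma b=(2\sigma^3,1,0,\dots,0)^\top$. The single perturbation $F=(2\sigma^3/K)e_1e_1^\top$, with $\xi=Ke_1$, solves both the exact and the linearized equations. Hence $\mu,\rho\le2\sigma^3/K$, and (1.5) holds.

Suppose that a perturbation of size at most $\lambda=\sigma^2/10$ makes $y$ a minimizer. As $\dim\mathcal N(\tilde B)\ge k$, this space contains a unit vector $x$ whose $k-1$ entries belonging to $A_0$ vanish. The vector

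$$
v=\tilde Ax=x_1a_1+x_2a_2+Ex
$$

satisfies $\langle v,v\rangle\ge0$ and $\langle v,\tilde b\rangle=0$. The last equation gives $|2\sigma^3x_1+x_2|\le3\lambda$, so $|x_2|\le0.05$. Also $\|x''\|\le\|Fx\|\le\lambda$. Therefore

$$
|x_1|\ge0.99,\qquad |v_1|\ge0.96\,\sigma,\qquad \|v_\perp\|\le\lambda .
$$

For $z=\tilde b$ we have $|z_1-1|\le\lambda$, $z_2\ge0.9\sigma^2$ and $\|z_\perp\|\le\lambda$. The left side of (3.1) thus exceeds $\sigma^2$, while the right side is at most $(0.14\sigma)^2$. This contradiction proves

$$
\mu_*\ge\sigma^2/10\ge(\kappa\mu)^{2/3}/20 .
$$

With $K=1$ and $\sigma\to0$, the ratio $\mu_*/\rho$ tends to infinity although $B$ has orthonormal rows. With $\sigma$ fixed and $K\to\infty$, we have $\mu\to0$ while $\mu_*$ stays bounded below. Table 1 evaluates the bounds for three choices of the parameters.

*Table 1. The bounds proved in Example 3.1.*

| $\sigma$ | $K$ | upper bound for $\mu$ and $\rho$ | lower bound for $\mu_*$ |
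|---|---|---|---|
| $10^{-5}$ | $1$ | $2\times10^{-15}$ | $10^{-11}$ |
| $10^{-3}$ | $10^{6}$ | $2\times10^{-15}$ | $10^{-7}$ |
| $10^{-1}$ | $10^{12}$ | $2\times10^{-15}$ | $10^{-3}$ |

**Example 3.2 (the factor $\omega^{1/3}$).** Let $s=0$, $n=2$, $Y\ge1$, $0<\sigma\le1/4$ and $\eta=\sigma/Y$. Put $z^0=(1,\eta^2)$ and take $A=[a_1,a_2]$, where

$$
a_1=(1,-\eta^2,2\eta),\qquad a_2=\sigma z^0,\qquad b=(0,2\sigma\eta,-2\sigma),\qquad y=(-Y,0)^\top .
$$

Then $A^\top\Sigma A=2\eta^2\operatorname{diag}(1,\sigma^2)\succ0$ and $b-Ay=Yz^0$. Replacing $a_2$ by $\sigma(1,-\eta^2)$ makes $y$ stationary, so $\mu\le2\sigma^3/Y^2$.

Suppose that a perturbation of size at most $\lambda=\sigma\eta/10$ makes $y$ a minimizer. Put $z=\tilde a_1+\tilde b/Y$, so that $\|z-z^0\|\le\sqrt2\lambda$. Stationarity gives $\langle\tilde a_1,z\rangle=\langle\tilde a_2,z\rangle=0$. Since $\|\tilde b\|\le0.6$ and $\|z^0\|\le1.01$,

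$$
Y\langle z,z\rangle=\langle z,\tilde b\rangle\ge\langle z^0,b\rangle-2\lambda=1.8\,\sigma\eta .
$$

Apply (3.1) with $v=\tilde a_2$, for which $|v_1|\ge\sigma-\lambda$ and $\|v_\perp\|\le\lambda$. The left side exceeds $\eta^2$ and the right side is at most $(0.14\eta)^2$, a contradiction. Hence $\mu_*\ge\sigma^2/(10Y)$.

**Example 3.3 (the linear term).** Let $s=0$, $n=1$, $Y\ge1$ and $0<\tau\le1/Y$. Take

$$
A=a=(1,\tau),\qquad b=(0,-2\tau Y),\qquad y=Y .
$$

Replacing $a$ by $(1,-\tau)$ makes $y$ stationary, so $\mu\le2\tau$.

If $y$ minimizes a perturbed problem, then $\langle\tilde a,\tilde b\rangle=Y\langle\tilde a,\tilde a\rangle\ge0$. But for a perturbation of size at most $\lambda=\tau Y/2\le1/2$,

$$
\langle\tilde a,\tilde b\rangle\le-4\lambda+\lambda(\|a\|+\|b\|+\lambda)\le\lambda\left(-4+\sqrt2+2+\tfrac12\right)<0 .
$$

Hence $\mu_*\ge\tau Y/2$.

The last two examples determine the worst case up to an absolute constant.

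**Theorem 3.4.** *Fix positive weights and dimensions with $q\ge1$ and $p>n-s\ge2$. For $0<\varepsilon\le1$ and $\Omega\ge2$, let $\Psi$ be the supremum of $\mu_*/\nu$ over all data satisfying (1.3) and all $y$ with $\kappa\mu\le\varepsilon\nu$ and $\omega\le\Omega$. Then*

$$
\frac{\Phi}{90}\le\Psi\le19\,\Phi,\qquad\text{where}\quad \Phi=\min\left\{1,\ \Omega\varepsilon+\Omega^{1/3}\varepsilon^{2/3}\right\}.
$$

*Proof.* The upper bound follows from Theorem 2.6. For the lower bound we scale to $\theta_1=\theta_2=1$. The value of $\theta_3$ will play no role.

We first embed Examples 3.2 and 3.3 in the given dimensions. Bring the number of columns of $A$ up to $k$ by appending independent columns from $\operatorname{span}(e_3,\dots,e_p)$, of total Frobenius norm at most one. Pad $y$ with zeros. The new columns are $\Sigma$-orthogonal to the old data and to the perturbations exhibited above. So (1.3) and the upper bounds for $\mu$ persist, and $1\le\nu\le3$. It is still true that no perturbation of size at most $\lambda$ makes $y$ a minimizer, because $y$ would remain one with the new variables fixed at zero.

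If $s>0$, append $s$ zero columns to $A$ and $s$ zeros to $y$, and take $B=[0,LI_s]$ and $d=0$. Then $\kappa=1$, and the upper bounds for $\mu$ persist. We claim that $\mu_*\ge\lambda$ for large $L$. Otherwise there are perturbations of size less than $\lambda$ that make $y$ a minimizer along a sequence $L\to\infty$. A subsequence converges, and $\mathcal N(\tilde B)\to\mathbb R^k\times\{0\}$. Stationarity and semidefiniteness pass to the limit, which contradicts the previous paragraph.

Now take $Y=\Omega/2$, so that $\omega\le\Omega$.

If $\varepsilon\le1/(8\Omega^2)$, use Example 3.2 with $\sigma=(\varepsilon Y^2/2)^{1/3}\le1/4$. Then $\mu\le\varepsilon$ and $\Omega\varepsilon\le\frac12\Omega^{1/3}\varepsilon^{2/3}$, so

$$
\mu_*\ge\Omega^{1/3}\varepsilon^{2/3}/20\ge\Phi/30 .
$$

If $\varepsilon>1/(8\Omega^2)$, use Example 3.3 with $\tau=\min\{\varepsilon/2,1/Y\}$. Then $\mu\le\varepsilon$ and $\Phi\le\min\{1,3\Omega\varepsilon\}$, so

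$$
\mu_*\ge\min\{\Omega\varepsilon/8,\ 1/2\}\ge\Phi/24 .
$$

In both cases $\kappa=1$ and $1\le\nu\le3$, which completes the proof. $\square$

Next, we show that the constant in Theorem 2.3 is exact for every admissible range in the unconstrained case.

**Theorem 3.5.** *Let $s=0$, $q\ge1$ and $p>n$. If $A^\top A=I$ and $A^\top\Sigma A\succ0$, then the supremum of $\mu_*/\mu$ over all $b$ and $y$ with $\mu>0$ equals $1/\sin\psi$.*

*Proof.* After an orthogonal change of variables, $A^\top\Sigma A$ is diagonal with its smallest entry first. Then $A_+$ and $A_-$ both have orthogonal columns. In standard coordinates, the first column of $A$ is

$$
a=\begin{bmatrix}\cos\phi\;u\\ \sin\phi\;v\end{bmatrix},\qquad \phi=\frac\pi4-\psi,\qquad \|u\|=\|v\|=1 .
$$

If $\phi=0$, then $A_-=0$ and $v$ is arbitrary. For $\pi/4<\phi'<\pi/2$ and $L>2$, put

$$
\hat a=\cos(\phi'-\phi)\begin{bmatrix}\cos\phi'\;u\\ \sin\phi'\;v\end{bmatrix},\qquad b=-L\Sigma a,\qquad Y=\frac{\langle\hat a,b\rangle}{\langle\hat a,\hat a\rangle},\qquad y=Ye_1 .
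$$

The numerator and denominator of $Y$ are negative, so $Y>0$. The other columns of $A$ are $\Sigma$-orthogonal to $\hat a$ and $b$. Replacing $a$ by $\hat a$ therefore makes $y$ stationary, and

$$
\mu\le\|a-\hat a\|=\sin(\phi'-\phi).
$$

If a perturbation of size $\lambda<1$ makes $y$ a minimizer, then

$$
0\le Y\langle\tilde a,\tilde a\rangle=\langle\tilde a,\tilde b\rangle=-L\,\tilde a^\top a+\langle\tilde a,f\rangle\le-L(1-\lambda)+2 .
$$

Thus $\mu_*\ge1-2/L$, and $\mu>0$ by Theorem 2.3. Letting $L\to\infty$ and $\phi'\to\pi/4$ shows that the supremum is at least $1/\sin\psi$. Theorem 2.3 gives the reverse inequality. $\square$

**Example 3.6 (the case $p=n-s$).** In standard coordinates, take

$$
A=\sigma[e_1,\dots,e_p,0],\qquad B=[0,I_s],\qquad b=e_1,\qquad d=0,\qquad y=0,
$$

with $0<\sigma\le p^{-1/2}$. Then (1.3) holds, $\kappa=\omega=1$, $\nu\le\sqrt2$ and $\sin\psi=1/\sqrt2$. Setting the first column of $A$ to zero shows that $\mu\le\sigma$.

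Suppose that perturbed data satisfy (1.3) and have the solution $0$. Then $\tilde b$ is $\Sigma$-orthogonal to a $p$-dimensional subspace on which $\Sigma$ is positive definite. This forces $\langle\tilde b,\tilde b\rangle\le0$, and hence $\|f\|\ge1/\sqrt2$. So $\mu_*\ge1/\sqrt2$ however small $\sigma$ is. The assumption $p>n-s$ cannot be removed from Theorem 2.3 or from (2.5).

## 4. Concluding remarks

For $p>n-s$, a small backward error in the normal equations of ILSE implies a small true backward error, but not always one of the same order. The loss is at most the factor $1/\sin\psi$. Uniformly in $\psi$, and for bounded $\omega$ and $\kappa$, a relative error $\varepsilon$ in the first sense guarantees $O(\varepsilon^{2/3})$ in the second. When $q\ge1$, this exponent cannot be improved.

We have not optimized the constants in Theorem 2.6, and we do not give a closed formula for $\mu_*$. The dependence on $\omega$ is shown to be sharp with $\kappa=1$, and the dependence on $\kappa$ with $\omega=1$. A finer bound may hold when both are large.
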